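\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite,enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RM}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{Observability of Boolean control networks:\\ Faster algorithms and the complexity of all four types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang determined four types of observability of Boolean control networks (BCNs) by means of finite automata. They asked for cheaper algorithms and conjectured that the problem is {\bf PSPACE}-hard. Two of the types are expensive: that every state has a determining input sequence, and that one sequence determines all states. For a BCN with $N=2^n$ states and $M$ input values, we determine them in time $MN^{O(1)}3^{N/3}$ and $MN^{O(1)}3^{N/6}$, respectively. The usual searches have exponential factors $2^N$ and $2^{O(N\log N)}$. For BCNs observable in the first sense, we show that the worst-case length of a shortest determining sequence lies between $\Omega(3^{N/3})$ and $2^{O(n^2)}3^{N/3}$. Finally, for BCNs given by Boolean formulas, we prove that these two types are {\bf EXPSPACE}-complete and the other two are {\bf PSPACE}-complete, even with one input node and one output node.
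\end{abstract}

\section{Introduction}

In 2009, Cheng and Qi \cite{CQ} studied the {\it observability} of {\it Boolean control networks} (BCNs), asking that each initial state be identifiable by an input sequence of its own. Three more types followed. The second \cite{ZQC} lets the sequence depend on the two states to be told apart. The third \cite{CZ} asks for one sequence that serves all states. The fourth \cite{FV} requires all long enough sequences to serve. In 2013, Laschov et al.\ \cite{LME} proved {\bf NP}-hardness. In 2014, Zhang and Zhang \cite{ZZ} determined all four types by finite automata built from a {\it weighted pair graph}. They asked how to lower the cost of their algorithms and whether the problem is in {\bf NP}, and they conjectured that it is {\bf PSPACE}-hard. Later work is surveyed in \cite{survey}.

Let the BCN have $n$ state nodes, $N=2^n$ states and $M$ input values. The second and fourth types take time polynomial in $N$ and $M$, so the cost lies in the first and third. In the theory of finite-state machines, these correspond to the existence of {\it unique input/output sequences} for all states and of a {\it preset distinguishing sequence}. In 1994, Lee and Yannakakis \cite{LY} proved both problems {\bf PSPACE}-complete for Mealy machines given by tables. The best decision procedures that we know of explore up to $N2^N$ pairs (state, set of states) for the first type, and $2^{O(N\log N)}$ families of sets for the third \cite{Gill,LY,ZZ}. In 1980, Rystsov \cite{Rys} showed that a shortest preset distinguishing sequence has worst-case length $3^{N/6+o(N)}$ (see also \cite{Pan}). A bound on the length does not by itself bound the size of the search.

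In this paper we prove the following.
\begin{enumerate}
\item The first and third types can be determined by testing the completeness of polynomially many automata, with at most $N3^{N/3}+1$ and $3^{N/6}+1$ states, respectively. The running times are $MN^{O(1)}3^{N/3}$ and $MN^{O(1)}3^{N/6}$ (Theorems \ref{thm:I} and \ref{thm:III}).
\item In a BCN observable in the first sense, every state is determined by a sequence of length at most $2^{O(n^2)}3^{N/3}$ (Theorem \ref{thm:upper}). Without observability, a state may need length $\Omega(2^N/\sqrt N)$. Lengths $\Omega(3^{N/3})$ for the first type and $\Omega(3^{N/6})$ for the third occur with one input node and one output node (Theorem \ref{thm:lower}).
\item For BCNs given by formulas, the first and third types are {\bf EXPSPACE}-complete and the other two are {\bf PSPACE}-complete, even with one input node and one output node (Theorems \ref{thm:exp} and \ref{thm:psp}). Thus the conjecture of \cite{ZZ} holds for each type, and two of the types are provably outside {\bf NP}.
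\end{enumerate}
We do not prove the running times optimal. We do show that a smaller exponential base for either type would speed up the simulation of general space-bounded machines (Theorem \ref{thm:base}).

Several ideas come from earlier work. Replacing a word $w$ by $wvw$, and counting the transversals visited along $v$, is the method used to bound {\it carefully synchronizing words} \cite{Rys,GIN,GGJ}. To apply it to observability, we improve the words of all states together for the first type, and we use weighted covers for the third. Ternary counters with three states per digit occur in \cite{Mar}, and counters driven by two letters in \cite{Ryz}. Storing an exponential tape in a set of possible states is known from planning without observations \cite{HJ,Rin04}. The related problem of diagnosability of succinct systems is {\bf PSPACE}-complete \cite{Rin07}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:alg} gives the algorithms and the upper bound on lengths. Section \ref{sec:low} proves the lower bounds and the completeness results. Section \ref{sec:end} lists what remains open.

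\section{Preliminaries}\label{sec:pre}

\subsection{Boolean control networks and their observability}

A BCN with $n$ state nodes, $m$ input nodes and $q$ output nodes is a system
\begin{equation}\label{BCN}
x(t+1)=f(u(t),x(t)),\qquad y(t)=h(x(t)),
\end{equation}
where $x\in X=\{0,1\}^n$, $u\in\Sigma=\{0,1\}^m$ and $y\in\{0,1\}^q$. Put $N=2^n$ and $M=2^m$. The BCN is in {\it algebraic form} if $f$ and $h$ are given by tables, or equivalently by the logical matrices of \cite{CQ}. It is in {\it logical form} if their components are given by Boolean formulas. Our running times refer to the algebraic form, and our complexity classes to the logical form.

Finite input sequences are called {\it words}, and $\epsilon$ is the empty word. The state reached from $x$ under a word $w$ is $xw$. We write $x\sim_w x'$ if $h(xv)=h(x'v)$ for every prefix $v$ of $w$, including $\epsilon$ and $w$. Otherwise $w$ {\it separates} $x$ and $x'$. A word {\it determines} $x$ if it separates $x$ from every other state.

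\begin{definition}[\cite{ZZ}]
BCN \eqref{BCN} is observable of
\begin{itemize}
\item {\it type I}, if every state is determined by some word;
\item {\it type II}, if every two distinct states are separated by some word;
\item {\it type III}, if some word determines all states;
\item {\it type IV}, if every two distinct states are separated by a prefix of each infinite input sequence.
\end{itemize}
\end{definition}

We will often use the equivalence
\begin{equation}\label{concat}
x\sim_{vw}x'\iff x\sim_v x'\ \text{ and }\ xv\sim_w x'v.
\end{equation}
The {\it effect} of $w$ consists of the map $x\mapsto xw$ and the relation $\sim_w$. By \eqref{concat}, the effect of $vw$ is computed from those of $v$ and $w$ in time $N^{O(1)}$.

\subsection{Finite automata and a counting bound}

Our deterministic finite automata (DFAs) have partial transition functions, and all their states are reachable and final. A DFA is {\it complete} if all its transitions are defined. As observed in \cite{ZZ}, this holds iff it accepts every word. Otherwise breadth-first search finds a shortest rejected word, whose length is at most the number of states.

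Throughout, $\theta=1.03$.

\begin{proposition}\label{prop:prod}
If $a_1,\dots,a_k$ are positive integers with sum at most $T$, then $a_1\cdots a_k\le 3^{T/3}\theta^{-|T-3k|}$.
\end{proposition}

\begin{IEEEproof}
The inequality $a\theta^{|a-3|}\le3^{a/3}$ holds for $a=1,2,3$. It follows for larger $a$ by induction, since $\frac43\theta<3^{1/3}$. Hence $a\le(3^{1/3}\eta)^a\eta^{-3}$ for both $\eta=\theta$ and $\eta=1/\theta$. As $3^{1/3}\eta>1$, multiplying gives $a_1\cdots a_k\le3^{T/3}\eta^{T-3k}$. Take the smaller of the two bounds.
\end{IEEEproof}

\section{Determining the observability of BCNs with smaller automata}\label{sec:alg}

\subsection{Determining observability of type I}

A {\it configuration} is a pair $(x,S)$, where $x\in X$ and $S$ is a set of states with output $h(x)$. Its {\it size} is $|S|$, and it is {\it live} if $x\notin S$. By \eqref{concat}, the rule
\[
(x,S)w=\bigl(xw,\ \{x'w\mid x'\in S,\ x'\sim_w x\}\bigr)
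\]
defines an action of words on configurations. Sizes never grow. A configuration that is not live stays so, and in particular never reaches size $0$.

Let $S_x=\{x'\ne x\mid h(x')=h(x)\}$ and $c_x=(x,S_x)$. A word $w$ is {\it safe for $x$} if $c_xw$ is live. The {\it fibres of $(x,w)$} are the nonempty fibres of the map $x'\mapsto x'w$ on $\{x'\in S_x\mid x'\sim_w x\}$. Their number is the size of $c_xw$. Thus $w$ determines $x$ iff $(x,w)$ has no fibres, and in that case $w$ is safe for $x$.

\begin{lemma}\label{lem:mono}
If $(x,S)$ is live and $w$ is safe for $x$, then $(x,S)w$ is live. Its size is the number of fibres of $(x,w)$ that meet $S$.
\end{lemma}

\begin{IEEEproof}
Liveness gives $S\subseteq S_x$. So the set in $(x,S)w$ is contained in the set in $c_xw$, and it has one element for each fibre that meets $S$.
\end{IEEEproof}

\begin{definition}
A {\it $k$-system} is a list of words $(w_x)_{x\in X}$ such that each $w_x$ is safe for $x$ and $(x,w_x)$ has at most $k$ fibres. Given a $k$-system with $k\ge1$, a configuration $(z,S)$ is {\it tight} if $(z,w_z)$ has exactly $k$ fibres and $S$ consists of one element from each.
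\end{definition}

The empty words form an $(N-1)$-system, and a $0$-system exists iff the BCN is observable of type I. Tight configurations are live. The point of keeping a word for every state is that, as soon as a search meets a live configuration $(z,S)$ that is not tight, the word $w_z$ finishes the step.

\begin{algo}\label{alg:I}
Start with $w_x=\epsilon$ for all $x$. For $k=N-1,\dots,1$, do Steps 1--3 for every $x\in X$, and then do Step 4.
\begin{enumerate}
\item If $c_xw_x$ is not tight, put $v=\epsilon$ and go to Step 3.
\item Build the reachable part of the following DFA $A_{k,x}$. Its states are tight configurations and a state $\diamond$, which is fixed by all inputs. Its initial state is $c_xw_x$. The transition from $c$ under $u\in\Sigma$ leads to $cu$ if $cu$ is tight, leads to $\diamond$ if $cu$ is not live, and is undefined otherwise. If $A_{k,x}$ is complete, stop. Otherwise let $v$ be a shortest rejected word.
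\item Put $z=xw_xv$ and $w'_x=w_xvw_z$.
\item Replace $(w_x)_{x\in X}$ by $(w'_x)_{x\in X}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:I}
BCN \eqref{BCN} fails to be observable of type I iff Algorithm \ref{alg:I} meets a complete DFA. The algorithm builds fewer than $N^2$ DFAs, each with at most $N3^{N/3}+1$ states, and runs in time $MN^{O(1)}3^{N/3}$.
\end{theorem}

\begin{IEEEproof}
We first show that round $k$, if it ends, turns a $k$-system into a $(k-1)$-system. In Step 3, the configuration $(z,S)=c_xw_xv$ is live, is not tight, and has size at most $k$. If $S$ met $k$ fibres of $(z,w_z)$, these would be all the fibres and $S$ would consist of one element from each. So $S$ meets fewer than $k$ fibres. By Lemma \ref{lem:mono}, $c_xw'_x=(z,S)w_z$ is live and has size less than $k$.

``only if'': If no complete DFA occurs, the algorithm produces a $0$-system, so the BCN is observable of type I.

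``if'': Let $A_{k,x}$ be complete. Then every configuration reachable from $c_xw_x$ is tight or not live, and so has positive size. By Lemma \ref{lem:mono}, a word determining the state $xw_x$ would bring the live configuration $c_xw_x$ to size $0$. Hence no word determines $xw_x$.

For each $z$, the fibres of $(z,w_z)$ are disjoint subsets of $X$. By Proposition \ref{prop:prod}, at most $3^{N/3}$ configurations $(z,S)$ are tight. This bounds the size of each DFA and the length of each word $v$. We store only the effects of the words $w_x$. Each transition of a DFA and each letter of $v$ then costs time $N^{O(1)}$.
\end{IEEEproof}

The words $w_x$ may double in length in each round. To get short words we lower $k$ by several units at a time, as is done for careful synchronization in \cite{GGJ}, with a step that depends on $k$.

\begin{theorem}\label{thm:upper}
If BCN \eqref{BCN} is observable of type I, then every state is determined by a word of length at most $2^{O(n^2)}3^{N/3}$. The implied constant is absolute.
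\end{theorem}

\begin{IEEEproof}
Take a $k$-system with $k\ge1$ whose words have length at most $\ell$. Put
\[
\beta=\log_\theta\bigl(\theta^3(N+1)^2\bigr)=O(n),\qquad d=\min\bigl\{k,\ 1+\lfloor|N-3k|/\beta\rfloor\bigr\}.
\]
Call a live configuration $(z,S)$ {\it nearly tight} if $|S|\le k$ and $S$ meets more than $k-d$ fibres of $(z,w_z)$. In that case the number $k'$ of fibres satisfies $k-d<k'\le k$. Choose one element from each fibre, taking it from $S$ whenever possible. Then $S$ arises from the chosen set by deleting at most $d-1$ states and adding at most $d-1$ states. Since $|N-3k'|\ge|N-3k|-3(d-1)$, Proposition \ref{prop:prod} bounds the number of nearly tight configurations by
\[
N\,3^{N/3}\,\theta^{-|N-3k|}\bigl(\theta^3(N+1)^2\bigr)^{d-1}\le N3^{N/3}.
\]

Fix $x$. Some word determines $xw_x$, so a configuration of size $0$ is reachable from $c_xw_x$. It is live and not nearly tight. Let $v$ be a shortest word such that $(z,S)=c_xw_xv$ is live and not nearly tight. The earlier configurations along $v$ are distinct and nearly tight, so $|v|\le N3^{N/3}$. By Lemma \ref{lem:mono}, the words $w_xvw_z$ form a $(k-d)$-system. Their lengths are at most $2\ell+N3^{N/3}$.

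Repeat this step, starting from the empty words, until $k=0$. Each step except possibly the last lowers the integer $t=3k-N$ by $3d\ge\max\{1,|t|/\beta\}$. A positive $t$ is thus replaced by at most $(1-1/\beta)t$, so $t$ becomes negative within $O(\beta n)$ steps. From then on $|t|$ grows by a factor of at least $1+1/\beta$ per step, while $|t|\le N$. There are therefore $O(\beta n)=O(n^2)$ steps, and the bound follows.
\end{IEEEproof}

The next example, adapted from the subset construction in \cite{Pan}, shows that it is essential that {\it all} states can be determined.

\begin{example}\label{ex:single}
Let $N\ge8$. Take states $x,x',e,\bot,\top$ and a set $Y$ of $N-5$ further states. The state $\top$ has output $1$ and is fixed by all inputs. The other states have output $0$. Let $Y_1,\dots,Y_t$ list the subsets of $Y$ of size $\lfloor|Y|/2\rfloor$. The inputs are as follows, with repetitions to make $M$ a power of two.
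\begin{itemize}
\item Input $a$ sends $x$ to $\bot$, $x'$ to $e$, both $e$ and $\bot$ to $\top$, and $Y$ onto $Y_1$.
\item Input $b_i$ sends $x,x'$ to $\top$ and $\{\bot\}\cup(Y\setminus Y_i)$ to $\bot$. If $i<t$, it fixes $e$ and maps $Y_i$ onto $Y_{i+1}$. If $i=t$, it sends $\{e\}\cup Y_t$ to $\top$.
\end{itemize}
Only $a$ keeps $c_x$ live, and $c_xa=(\bot,\{e\}\cup Y_1)$. Only $b_i$ keeps $(\bot,\{e\}\cup Y_i)$ live. So the shortest word determining $x$ is $ab_1\cdots b_t$, of length $\Theta(2^N/\sqrt N)$.
\end{example}

\begin{remark}
The automaton attached to a state $x$ in \cite{ZZ} accepts exactly the words that do not determine $x$. In Example \ref{ex:single}, every DFA for this language has $\Omega(2^N/\sqrt N)$ states. Hence the bound of Theorem \ref{thm:I} cannot be obtained by minimizing those automata.
\end{remark}

\subsection{Determining observability of type III}

A {\it family} is a set $F$ of subsets of $X$, each having at least two elements and constant output. Its {\it weight} is $\|F\|=\sum_{C\in F}(|C|-1)$. A word $v$ is {\it safe for $F$} if no member of $F$ contains distinct $x,x'$ with $x\sim_vx'$ and $xv=x'v$. For such a word, the family $Fv$ is obtained by cutting each member into its $\sim_v$-classes, dropping the singletons, and applying $v$ to the remaining pieces. Let $F_0$ consist of the $\sim_\epsilon$-classes with at least two elements.

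\begin{definition}
A family $F$ {\it covers} a word $w$ if $w$ is safe for $F_0$ and each member of $F_0w$ lies in a member of $F$.
\end{definition}

The following facts come directly from these definitions and \eqref{concat}.
\begin{enumerate}[(a)]
\item The word $vv'$ is safe for $F$ iff $v$ is safe for $F$ and $v'$ is safe for $Fv$. In that case $F(vv')=(Fv)v'$.
\item $\|Fv\|\le\|F\|$, because cutting a member into $j$ pieces lowers its weight by $j-1$. If equality holds, then no member is cut and $|Fv|=|F|$.
\item A word that is safe for $F_0$ is safe for every family. A word determines all states iff $\emptyset$ covers it, and such a word sends every family to $\emptyset$.
\item If $F$ covers $w$ and $v$ is safe for $F$, then $Fv$ covers $wv$.
\end{enumerate}

Let $F\ne\emptyset$ cover $w$. The {\it blocks} are the $\sim_w$-classes with at least two elements. For each block $B$, fix a member $g(B)\in F$ containing $Bw$. Since $w$ is injective on $B$, we have $|B|\le|g(B)|$. Call a family {\it tight} if it consists of exactly one block from $g^{-1}(C)$ for each $C\in F$.

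\begin{lemma}\label{lem:cover}
Suppose that $v$ is safe for $F$ and $G=Fv$ is not tight. Then $wvw$ has a cover of weight less than $\|F\|$. It can be computed in polynomial time from $F$, $G$, $g$ and the effect of $w$.
\end{lemma}

\begin{IEEEproof}
By (c) and (d), $Gw$ covers $wvw$. If $\|Gw\|<\|F\|$, we are done. Otherwise $\|Gw\|=\|G\|=\|F\|$. By (b), $|G|=|F|$ and each $C\in G$ lies in a block $B_C$. Since $Cw\subseteq g(B_C)$, the subfamily $F'=\{g(B_C)\mid C\in G\}$ of $F$ also covers $wvw$.

It remains to exclude $F'=F$. In that case $C\mapsto g(B_C)$ is a bijection from $G$ to $F$, and $|C|\le|B_C|\le|g(B_C)|$ for all $C\in G$. As $\|G\|=\|F\|$, all these inequalities are equalities. Hence $C=B_C$ for every $C$, and $G$ is tight, a contradiction.
\end{IEEEproof}

\begin{algo}\label{alg:III}
Start with $w=\epsilon$ and $F=F_0$. While $F\ne\emptyset$, do the following.
\begin{enumerate}
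\item Compute the blocks and a map $g$. If $F$ is not tight, put $v=\epsilon$ and go to Step 3.
\item Build the reachable part of the following DFA $A_F$. Its states are tight families and a state $\diamond$, which is fixed by all inputs. Its initial state is $F$. The transition from $G$ under $u\in\Sigma$ leads to $\diamond$ if $u$ is not safe for $G$, leads to $Gu$ if $Gu$ is tight, and is undefined otherwise. If $A_F$ is complete, stop. Otherwise let $v$ be a shortest rejected word.
\item Replace $w$ by $wvw$, and $F$ by the cover from Lemma \ref{lem:cover}.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:III}
BCN \eqref{BCN} fails to be observable of type III iff Algorithm \ref{alg:III} meets a complete DFA. The algorithm builds fewer than $N$ DFAs, each with at most $3^{N/6}+1$ states, and runs in time $MN^{O(1)}3^{N/6}$.
\end{theorem}

\begin{IEEEproof}
In Step 3, $v$ is safe for $F$ by (a), and $Fv$ is not tight. So Lemma \ref{lem:cover} applies, and $F$ always covers $w$. The weight starts below $N$ and drops in every round.

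``only if'': If no complete DFA occurs, the algorithm ends with $F=\emptyset$. By (c), $w$ then determines all states.

``if'': Let $A_F$ be complete. Then $Fv$ is tight, hence nonempty, for every word $v$ that is safe for $F$. By (c), no word determines all states.

There are at most $N/2$ blocks. So the number of tight families is $\prod_{C\in F}|g^{-1}(C)|\le3^{N/6}$ by Proposition \ref{prop:prod}. Every family that occurs has weight less than $N$, and we store only the effect of $w$. Each transition and each letter of $v$ therefore costs time $N^{O(1)}$.
\end{IEEEproof}

\begin{example}
The running example of \cite{ZZ} has states $1,2,3,4$ with outputs $1,2,2,2$. Its two inputs send these states to $1,2,2,1$ and to $1,1,4,1$. In Algorithm \ref{alg:I}, round $3$ leaves all words empty. In round $2$, the configuration $(2,\{3,4\})$ is tight and both inputs lead from it to $\diamond$. In Algorithm \ref{alg:III}, the same holds for the family $F_0=\{\{2,3,4\}\}$. Both DFAs are complete, so the BCN is observable of neither type I nor type III.
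\end{example}

\section{Lower bounds for the four types of observability}\label{sec:low}

\subsection{Clearing automata}

The lower bounds for types I and III come from one construction.

\begin{definition}
A {\it clearing automaton} is a finite set $V$ of states with maps $v\mapsto v0\in V$ and $v\mapsto v1\in V\cup\{\top,\bot\}$, where $\top$ and $\bot$ are fixed by both letters. A word $w\in\{0,1\}^*$ is {\it clearing} if $vw=\top$ for all $v\in V$. An {\it exit} is a state $v\in V$ with $v1=\top$. A transition from $v$ to $vu\in V$ is {\it private} if the letter $u$ sends no other state to $vu$.
\end{definition}

We need two properties.
\begin{itemize}
\item[(P1)] From every state of $V$, an exit can be reached by private transitions.
\item[(P2)] There is a marking $\mu:V\to\{0,1\}$ such that the sequences $\mu(v)\mu(v0)\mu(v00)\cdots$, for $v\in V$, are pairwise distinct and none is eventually alternating.
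\end{itemize}

\begin{lemma}\label{lem:bcn}
Take a clearing automaton with $E$ exits, and let $N$ be a power of two.
\begin{enumerate}[(i)]
\item Assume (P1) and $N\ge|V|+E+2$. There is a BCN with $N$ states and $m=q=1$ that is observable of type I iff a clearing word exists. One of its states is determined only by clearing words.
\item Assume (P2) and $N\ge2|V|+2$. There is a BCN with $N$ states and $m=q=1$ that is observable of type III iff a clearing word exists. Every word that determines all its states is clearing.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Keep $V$ and $\bot$, and replace $\top$ by states $z_0,\dots,z_k$, where $k=N-|V|-2\ge E$. Letter $1$ now sends the $j$-th exit to $z_j$, for $1\le j\le E$. Both letters fix $z_0$. For $i\ge1$, letter $0$ sends $z_i$ to $z_{i-1}$ and letter $1$ sends it to $z_0$. Only $z_0$ has output $1$.

The word $0^i$ determines $z_i$. If $v$ is the only state sent to $v'$ by a letter $u$, and $w$ determines $v'$, then $uw$ determines $v$. Hence every exit can be determined, and by (P1) so can every state of $V$. The remaining state $\bot$ always outputs $0$. A word determining it must lead all of $V$ to $z_0$, and so is clearing. Conversely, if $w$ is clearing, then $w0^k$ determines $\bot$.

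(ii) The states are the pairs $(v,b)\in V\times\{0,1\}$ and $z_0,\dots,z_k$, where $k=N-2|V|-1\ge1$. A letter $u$ sends $(v,b)$ to $(vu,b)$ if $vu\in V$, to $z_b$ if $vu=\top$, and to $z_0$ if $vu=\bot$. Both letters send $z_0$ to $z_1$, and $z_i$ to $z_{i-1}$ for $i\ge1$. The output is $\mu(v)$ at $(v,b)$, is $1$ at $z_0$, and is $0$ at the other $z_i$.

A word $w$ separates the twins $(v,0)$ and $(v,1)$ iff $vw=\top$. So a word determining all states is clearing. The state $z_i$ emits $0^i1010\cdots$. Hence, by (P2), some word $0^T$ separates all pairs of distinct states other than twins. It maps twins to twins. Thus $0^Tw$ determines all states whenever $w$ is clearing.
\end{IEEEproof}

\subsection{Simulating a machine with three states per cell}

A {\it ring machine} $\RM$ is a nondeterministic Turing machine whose tape is a ring of $L$ cells with values in $\{0,1,2\}$. It is given by instructions $\tau_j=(s_j,a_j,b_j,d_j,s'_j)$, $1\le j\le r$. Instruction $\tau_j$ applies in control state $s_j$ on reading $a_j$. It writes $b_j$, moves the head by $d_j\in\{-1,+1\}$, and enters $s'_j$. No instruction enters the initial control state $p_0$ or leaves the final one $p_f\ne p_0$. An {\it accepting run} is a run from $p_0$ to $p_f$, with any initial ring content. We call $\RM$ {\it clean} if every accepting run starts on the all-zero ring.

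\begin{lemma}\label{lem:sim}
Let $\RM$ be a clean ring machine with $r$ instructions, and let $L>4r+16$. There is a clearing automaton with $3L+O(r^2)$ states and $O(r)$ exits that satisfies (P1), (P2) and the following.
\begin{enumerate}[(i)]
\item If $w$ is a clearing word, then $\RM$ has an accepting run of at most $|w|$ steps on $L$ cells.
\item If $\RM$ has an accepting run on $L$ cells, then a clearing word exists.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A {\it mode} is a control state, an instruction, or an extra symbol $*$. Order the $R=O(r)$ modes so that $p_f$ is last. Put $K=2r+8$ and $D=R(K+1)+3$, and note that $L>2K$. The automaton has three parts.

{\it Tape.} For $a\in\{0,1,2\}$ there are {\it resting} states $(i,a)$, $i\in\Z/L\Z$, and {\it lifted} states $[i,a]$, $0\le i\le K$. We call $i$ the position and $a$ the value. Letter $0$ acts by
\[
(i,a)\mapsto(i+1,a),\qquad [i,a]\mapsto[i+1,a]\ \ (i<K),\qquad [K,a]\mapsto(K+1,a).
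\]
Letter $1$ acts by
\begin{align*}
(0,a)&\mapsto[0,a], & (i,a)&\mapsto(-i,a)\quad(i\ne0),\\
[2j+4,a_j]&\mapsto(-2j-4,b_j), & [2j+4,a]&\mapsto\bot\quad(a\ne a_j),\\
[4,a]&\mapsto(-4,0), & [K,a]&\mapsto\top,
\end{align*}
for $1\le j\le r$, and by $[i,a]\mapsto(-i,a)$ on the other lifted states.

{\it Control.} The states are $\iota$ and the pairs $\langle\sigma,i\rangle$, where $\sigma$ is a mode and $0\le i\le K$. Letter $0$ sends each pair to the next one in lexicographic order, sends the last pair $\langle p_f,K\rangle$ to $\iota$, and fixes $\iota$. Letter $1$ acts by $\iota\mapsto\langle p_0,0\rangle$ and
\begin{align*}
\langle\sigma,i\rangle&\mapsto\bot\quad(i\le2), & \langle p_f,i\rangle&\mapsto\top\quad(i\ge3),\\
\langle s_j,2j+4\rangle&\mapsto\langle\tau_j,0\rangle, & \langle\tau_j,2j+4+d_j\rangle&\mapsto\langle s'_j,0\rangle.
\end{align*}
It sends all other pairs to $\langle*,0\rangle$.

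{\it Guard.} The states are $\gamma_0,\dots,\gamma_D$. Letter $0$ sends $\gamma_i$ to $\gamma_{\min\{i+1,D\}}$. Letter $1$ acts by
\[
\gamma_D\mapsto\gamma_1,\qquad\gamma_{D-1}\mapsto\gamma_2,\qquad\gamma_2\mapsto\top,\qquad\gamma_i\mapsto\bot\quad(K\le i\le D-2),
\]
and sends the other $\gamma_i$ to $\gamma_0$.

There are $3L+O(r^2)$ states and $K+2$ exits.

{\it Property (P1).} The only pairs of states merged by letter $0$ are
\begin{equation}\label{merged}
\{(K,a),[K,a]\},\qquad\{\langle p_f,K\rangle,\iota\},\qquad\{\gamma_{D-1},\gamma_D\}.
\end{equation}
So the $0$-transitions from all other states are private. The $1$-transitions from $(0,a)$, $(K,a)$, $\iota$, $\gamma_{D-1}$ and $\gamma_D$ are private as well. Using only these transitions, a resting state reaches $(0,a)$ or $(K,a)$. From $(K,a)$ we go to $(-K,a)$, and then by zeros to $(0,a)$ without passing position $K$, because $L>2K$. From $(0,a)$ we go through the lifted states to the exit $[K,a]$. In the same way, every state of the control part reaches the exit $\langle p_f,K\rangle$, and every state of the guard reaches the exit $\gamma_2$.

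{\it Property (P2).} Let $\mu=1$ exactly on $\iota$, on $\gamma_{D-1}$, on the states $[K,a]$, and on the states $(i,a)$ with $0\le i\le a$. The two states of each pair in \eqref{merged} get different marks. The states that are periodic under $0$ are $\iota$, $\gamma_D$ and the resting states. The first two emit $111\cdots$ and $000\cdots$. The state $(i,a)$ emits one cyclic run of $a+1$ ones per period $L$, at a place that identifies $i$. These sequences are distinct and not alternating. Under zeros, two distinct states either pass through a pair in \eqref{merged} or arrive at distinct periodic states. This proves (P2).

{\it Codes of instructions.} We place tokens on states and let the letters move them. Letter $0$ adds $1$ to the position of a tape token, and letter $1$ negates it unless the token leaves $V$. Say that the tape tokens {\it represent a ring} if there is one token at each position, the one at position $0$ is lifted, and the others are resting. The head is then at position $0$. The {\it code} of $\tau_j$ is the word
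\[
0^{2j+4}\,1\,0^{2j+4+d_j}\,1 .
\]
Apply it to tokens that represent a ring. The first $1$ sends the head token to $\bot$ if its value is not $a_j$, and otherwise gives it the value $b_j$. The second $1$ changes no value, because $2j+4+d_j$ is odd and less than $K$. Position $i$ ends at
\[
-\bigl(-(i+2j+4)+2j+4+d_j\bigr)=i-d_j.
\]
So, unless a token goes to $\bot$, the tokens now represent the ring after a legal application of $\tau_j$.

{\it Proof of (i).} Place tokens on $\iota$, on $\gamma_D$ and on all states $(i,0)$. Under $w$, none of them reaches $\bot$. Let $0^{g_0}10^{g_1}1\cdots0^{g_t}1$ be the shortest prefix of $w$ that brings one of them to $\top$. The first $1$ does not do so, hence $t\ge1$. After each $1$ of this prefix except the last, the control token is on some $\langle\sigma,0\rangle$ and the guard token is on $\gamma_0$, $\gamma_1$ or $\gamma_2$.

Consider a gap $g_i$ with $i\ge1$. If $g_i\le2$, the control token goes to $\bot$. If $K\le g_i<R(K+1)$, the guard token does. So every such gap is either {\it short} ($3\le g_i<K$) or {\it long} ($g_i\ge R(K+1)$). The guard token can exit only after a gap of at most $2$, and a tape token only after a gap of $K$. Thus it is the control token that reaches $\top$. Since no gap $g_i$ with $i\ge1$ is zero, the tape tokens represent a ring after each $1$ of the prefix.

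Let $e$ be the last index such that $e=0$ or $g_e$ is long. The $1$ following $g_e$ puts the control token on $\langle p_0,0\rangle$, so $e<t$. All later gaps are short. The zeros of a short gap do not change the mode, and mode $*$ is never left while the gaps are short. The mode before the gap $g_t$ must be $p_f$. Therefore $0^{g_{e+1}}1\cdots0^{g_{t-1}}1$ is a concatenation of codes of instructions leading from $p_0$ to $p_f$. As no tape token goes to $\bot$, these instructions form an accepting run.

{\it Proof of (ii).} Place tokens on all of $V$, and identify tokens that meet. After $0^D$, all tape tokens are resting and the other tokens are on $\iota$ and $\gamma_D$. The word $0^i10^410^D$ restores this situation. It sets to $0$ the values of the tokens that were at position $-i$, and changes no other value. After $L$ suitable words of this form, the tape tokens occupy exactly the states $(i,0)$.

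Since $\RM$ is clean, its accepting run starts on the all-zero ring. Apply $1$, followed by the codes of the instructions of this run. All their gaps lie between $5$ and $K-3$, so the guard token ends on $\gamma_0$. The control token ends on $\langle p_f,0\rangle$, and no tape token leaves $V$. Next, $0^31$ sends the control token to $\top$, and $0^21$ sends the guard token to $\top$. Neither word removes a tape token. Finally, $0^D$ followed by $L$ suitable words $0^i10^K10^D$ sends the tape tokens to $\top$ one by one.
\end{IEEEproof}

All our ring machines begin with the following {\it prologue}:
\[
(p_0,0,1,+1,p_1),\quad(p_1,0,0,+1,p_1),\quad(p_1,1,2,-1,p_2),\quad(p_2,0,0,-1,p_2),\quad(p_2,2,1,+1,p_3).
\]
On the all-zero ring it reaches $p_3$, leaving a single $1$ just left of the head. On any other ring it gets stuck. Indeed, the starting cell must hold $0$. If another cell is nonzero, the first such cell to the right must hold $1$, and the head then returns in state $p_2$ to the $1$ in the starting cell. Hence the machine is clean, provided its other instructions do not involve $p_0,p_1,p_2$.

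\subsection{Lengths of input sequences}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all large $n$, the following BCNs with $n$ state nodes and $m=q=1$ exist:
\begin{enumerate}[(i)]
\item one that is observable of type I, in which some state is determined by no word shorter than $c\,3^{N/3}$;
\item one that is observable of type III, in which no word shorter than $c\,3^{N/6}$ determines all states.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Add to the prologue the instructions
\begin{gather*}
(p_3,2,0,+1,p_3),\quad(p_3,0,1,-1,p_4),\quad(p_3,1,2,-1,p_4),\\
(p_4,0,0,-1,p_4),\quad(p_4,1,1,+1,p_3),\quad(p_4,2,2,+1,p_f).
\end{gather*}
The machine is deterministic. It treats the $L-1$ cells to the right of the initial $1$ as a ternary counter. It increments the counter, returns over zeros to that $1$, and repeats. At the $3^{L-1}$-th increment, the carry runs around the ring and turns the $1$ into $2$, after which the machine accepts. So its accepting run has at least $3^{L-1}$ steps. Apply Lemmas \ref{lem:sim} and \ref{lem:bcn}, with $L=N/3-O(1)$ for (i) and $L=N/6-O(1)$ for (ii).
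\end{IEEEproof}

\begin{remark}
Part (i) matches Theorem \ref{thm:upper} up to a factor $2^{O(n^2)}$. Part (ii) matches the exponent in Rystsov's theorem \cite{Rys}, which we quote from \cite{Pan}: among $N$-state Mealy machines with a preset distinguishing sequence, the largest length $\ell(N)$ of a shortest one satisfies $\log_3\ell(N)\sim N/6$. That theorem places no restriction on the alphabets. Its upper bound applies to a BCN, viewed as a Mealy machine that emits $h(x)$ on leaving $x$.
\end{remark}

\subsection{The complexity of types I and III}

\begin{theorem}\label{thm:exp}
For BCNs in logical form, determining observability of type I and of type III are both {\bf EXPSPACE}-complete under polynomial-time reductions, even if $m=q=1$. In particular, neither problem is in {\bf PSPACE} or in {\bf NP}.
\end{theorem}

\begin{IEEEproof}
For membership, guess a word $w$ letter by letter and store only $c_xw$ (for each $x$ in turn) or $F_0w$. This takes space $N^{O(1)}$ plus a polynomial in the input length. Savitch's theorem \cite{Sav} removes the nondeterminism at the cost of squaring the space.

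For hardness, take a language in {\bf EXPSPACE}, written over $\{1,2\}$. It is accepted by a one-tape Turing machine over $\{0,1,2\}$, with blank $0$, whose head moves at every step. On inputs of length $\ell$, the machine uses at most $s(\ell)=2^{\pi(\ell)}$ cells, including the input cells, for a polynomial $\pi$. Given an input $\xi$, let $\RM_\xi$ run the prologue, erase the $1$, write $\xi$, return to its first letter, and then run the Turing machine. This ring machine is clean and has $r=O(\ell+1)$ instructions. For any $L\ge s(\ell)+2$, it has an accepting run iff $\xi$ is accepted. Take $L=s(\ell)+4r+17$ and the least $N$ allowed by Lemma \ref{lem:bcn}. Lemmas \ref{lem:sim} and \ref{lem:bcn} give a BCN that is observable of the required type iff $\xi$ is accepted, and $n$ is polynomial in $\ell$.

It remains to write this BCN in logical form. Number its states by $0,\dots,N-1$. Give consecutive numbers, in the order of $i$, to the states $z_i$, and to the resting states $(i,a)$ for each fixed $a$ (and each fixed $b$ for type III). Only $O(r^2)$ states remain. The numbers then split into $O(r^2)$ intervals, on each of which the output is constant and each letter acts as $x\mapsto c$, $x\mapsto c+x$ or $x\mapsto c-x$ for a constant $c$. Comparison with a constant, and each bit of $c\pm x$, have formulas of size polynomial in $n$. Indeed, a carry is a disjunction over the position where it is generated. So the logical form can be computed in polynomial time.

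The last assertion follows from the space hierarchy theorem.
\end{IEEEproof}

The reduction spends only three BCN states per ternary cell for type I, and six for type III. This ties the bases in Theorems \ref{thm:I} and \ref{thm:III} to the cost $3^s$ of searching all contents of a tape with $s$ cells.

\begin{theorem}\label{thm:base}
Let $\lambda=3$ for type I and $\lambda=6$ for type III, and let $0<\delta<1$. Suppose that this type can be determined in time $O(3^{(1-\delta)N/\lambda})$ for BCNs in algebraic form with $m=q=1$. Put $s(\ell)=\lfloor(1-\delta/2)2^\ell/\lambda\rfloor$. Consider any nondeterministic one-tape Turing machine with three tape symbols, including the blank, that uses at most $s(\ell)$ cells on inputs of length $\ell$, for all large $\ell$. Then its language can be decided deterministically in time $O(3^{(1-\delta/2)s(\ell)})$.
\end{theorem}

\begin{IEEEproof}
Build $\RM_\xi$ as above, and take $L=s(\ell)+2$ and $N=2^\ell$. For large $\ell$ we have $\lambda L+O(\ell^2)\le N$, so Lemmas \ref{lem:sim} and \ref{lem:bcn} apply. The tables of the BCN are written in time $2^{O(\ell)}$. Now run the assumed algorithm, and use $1-\delta\le(1-\delta/2)^2$.
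\end{IEEEproof}

\subsection{The complexity of types II and IV}

\begin{theorem}\label{thm:psp}
For BCNs in logical form, determining observability of type II and of type IV are both {\bf PSPACE}-complete. Hardness holds even if $m=q=1$ and $f$ ignores the input.
\end{theorem}

\begin{IEEEproof}
Type II holds iff every pair of distinct states can be driven to a pair with different outputs. By \cite{ZZ}, type IV fails iff, in the graph of pairs with equal outputs, a cycle can be reached from a pair of distinct states. These are reachability questions about vertices of $2n$ bits, so Savitch's theorem gives membership.

For hardness, fix a deterministic polynomial-space Turing machine and an input $\xi$. Encode its configurations cell by cell as strings $c$ of $e$ bits, and let $c_0$ be the initial one. The step map, with halting configurations fixed, is local. So it extends to a map on all $e$-bit strings given by formulas of polynomial size. On strings $\zeta=(c,t)$ of $2e$ bits, define
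\[
\Phi(c,t)=(\mathrm{step}(c),t+1)\quad(t<2^e-1),\qquad\Phi(c,2^e-1)=(c_0,0).
\]
Let $\alpha(\zeta)=1$ iff $c$ contains the accepting control state. Every orbit of $\Phi$ passes through $(c_0,0)$. Hence, if $\xi$ is accepted, every orbit contains a point with $\alpha=1$. Otherwise the orbit of $(c_0,0)$ contains none.

For a bit $b$, define the {\it frame}
\[
\mathrm{fr}(\zeta,b)=110\,\zeta_10\,\zeta_20\cdots\zeta_{2e}0\,b\,0\cdots0,
\]
padded with at least one zero to a length $\ell=O(e)$ that is a power of two. The {\it content} of any $\ell$-bit string is the string read at the places of $\zeta_1,\dots,\zeta_{2e}$. In a concatenation of frames, $11$ occurs exactly at their starts.

A state of the network consists of a register $x_1\cdots x_{2\ell}$, a clock $i\in\{0,\dots,\ell-1\}$ and a constant bit $b$. The output is $x_1$. Let $\zeta$ be the content of $x_{\ell-i+1}\cdots x_{2\ell-i}$. One step shifts the register to the left, appends bit number $i+1$ of $\mathrm{fr}(\Phi(\zeta),b\wedge\alpha(\zeta))$, and increases $i$ modulo $\ell$. A case distinction on $i$ gives formulas of polynomial size.

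The string $\zeta$ stays the same while $i$ runs from $0$ to $\ell-1$. So the output consists of the initial register, then $\ell-i$ further bits, and then full frames whose contents follow an orbit of $\Phi$. It reveals the register and, through the places of $11$, the clock. Thus only states differing in $b$ alone can produce the same output. If $\xi$ is accepted, some frame displays $b$, and all states are separated. If not, take $i=0$ and a register whose second half has content $(c_0,0)$. The two choices of $b$ are then never separated. The input plays no role, so the network is observable of type II, and equally of type IV, iff $\xi$ is accepted.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:end}

We have determined observability of types I and III by completeness tests on automata with at most $N3^{N/3}+1$ and $3^{N/6}+1$ states. The same exponents govern the worst-case lengths of the input sequences in observable BCNs. For BCNs in logical form, the complexity class of each of the four types is now known.

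Three questions remain. Can the factor $2^{O(n^2)}$ in Theorem \ref{thm:upper} be made polynomial in $N$? Does Theorem \ref{thm:exp} hold when every node depends on a bounded number of nodes? Finally, Theorem \ref{thm:base} is a reduction and not an unconditional lower bound on time. Does a converse hold, so that a faster simulation of space-bounded machines would lower the bases $3^{1/3}$ and $3^{1/6}$?

\end{document}
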